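# On the number of negations needed to count a team

Claude

*Autonomous unpublished manuscript*

**Abstract.** In propositional team logic with $n$ variables, the parity of the size of a team requires exponential formulas if Boolean negation occurs only in literals. It has short formulas with linearly many nested negations. We determine what happens in between, taking Boolean disjunction and strict splitting as primitive and not counting negations in literals. Up to factors polynomial in $n$, the optimal length for parity and for majority is $2^n$ with no negation, $2^{n/2}$ with one negation, and polynomial with two. The lower bounds also allow lax splitting. The upper bounds are non-uniform and need no nesting of negations. They hold for every condition on the size of the team that polynomial-size circuits can decide from its binary numeral. As a by-product, the negated inclusion, independence and anonymity atoms have polynomial existential definitions without lax splitting.

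## 1. Introduction

Team semantics [Hod97, Vää07] evaluates a formula on a set of assignments, called a team. This makes it possible to express dependencies between variables, and also properties of the number of assignments. In the propositional case, every team property is already definable in the *existential fragment*, where the Boolean negation $\sim$ occurs only in literals [YV17]. Further negations can only make definitions shorter.

Lück and Vilander [LV19] showed that the saving can be exponential. The usual atoms of dependency need exponential length in the existential fragment, yet each is the negation of a short existential formula. Parity behaves differently. Both even and odd cardinality need length about $2^n$ in the existential fragment, so a negation in front does not help. Their polynomial formula for parity uses strict splitting and nests negations to depth linear in $n$. This leaves open how many negations are needed, and how far the lower bound extends.

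The lower bounds of [LV19] use two invariants: density, and the upper dimension of Hella et al. [HLSV14]. Dimension has since been applied to the arities of atoms and the number of their occurrences [HLV23, HHV25]. However, a single negation can make either invariant as large as it is for the atoms. We know of no earlier superpolynomial lower bound for cardinality properties that allows a negation below a split.

**Contribution.** We determine the trade-off between length and number of negations, up to polynomial factors. The bounds in Table 1 hold for parity, for every congruence $|T|\equiv a \pmod m$ with $2\le m\le 2^{n-1}$, for $|T|=2^{n-1}$, and for $|T|\ge 2^{n-1}$.

| Negations | Lower bound | Upper bound |
|---|---|---|
| 0 | $\Omega(2^n)$ [LV19] | $2^n\,\mathrm{poly}(n)$ |
| 1 | $\Omega(2^{n/2}/\sqrt n)$ | $2^{n/2}\,\mathrm{poly}(n)$ |
| 2 or more | | $\mathrm{poly}(n)$ |

*Table 1. Formula length over $n$ variables. Boolean disjunction is primitive, and negations in literals are not counted. The lower bounds allow both kinds of splitting. The upper bounds use only strict splitting.*

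Section 3 proves the lower bound for one negation. It combines the two invariants of [LV19] with the coding lemma that Paturi, Pudlák and Zane [PPZ99] used for depth-three circuits.

Section 4 proves the upper bounds for every cardinality property with small circuits. For two negations, we show that a large team, after a few deletions, splits into two parts that each carry a locally checkable record of their own size. Each negation says that one of the records contains no error. The formulas are obtained by the probabilistic method, and their polynomial bounds are much larger than the $O(n^2)$ of [LV19] for parity. The same tools settle the three entries of [LV19, Table 1] that were obtained only for lax splitting.

Encoding truth values by the choice of a subteam is familiar from hardness proofs (see [HKVV18]), where the team can be designed. Here the team is arbitrary. Storing data by irreversible changes to given contents is the idea of write-once memories [RS82], and our tests extend the use of pivots in [LV19, Section 4.1].

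## 2. Preliminaries

Fix the domain $\Phi=\{p_1,\dots,p_n\}$ with $n\ge1$. We identify assignments with strings in $\Omega=\{0,1\}^n$, ordered lexicographically. A *team* is a subset of $\Omega$. We write $T-x$ for $T\setminus\{x\}$.

The *literals* are $\top,\bot,p,\neg p$ for $p\in\Phi$, and these four preceded by $\sim$. Formulas are built from literals with $\wedge$, Boolean disjunction $\sqcup$, lax splitting $\vee$, strict splitting $\dot\vee$, and $\sim$. Their semantics is as follows.

- A team satisfies $\top$, $\bot$, $p$ or $\neg p$ if all its elements do so classically.
- The connectives $\wedge$, $\sqcup$ and $\sim$ mean "and", "or" and "not".
- $T\models\varphi\vee\psi$ if $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$.
- For $\dot\vee$, the teams $T_1,T_2$ must in addition be disjoint.

The length of a formula is its length as a string, with each variable counted as one symbol.

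**Definition 2.1.** A *negation* in a formula is an occurrence of $\sim$ outside its literals. A formula without negations is *existential*. For $C\subseteq\{0,\dots,2^n\}$, let $L_k(C)$ be the least length of a formula with at most $k$ negations that holds in exactly the teams $T\subseteq\Omega$ with $|T|\in C$.

A *classical* formula is built from $\top,\bot,p,\neg p$ with $\wedge$ and $\vee$. It holds in a team if and only if it holds in every element. In such formulas we tacitly replace $\vee$ by $\dot\vee$, which preserves their meaning [LV19, Proposition 2.6]. For classical $\alpha$, we write $\neg\alpha$ for the classical negation in negation normal form, and we put
$$\mathsf E\alpha:=\top\mathbin{\dot\vee}({\sim}\bot\wedge\alpha),\qquad \mathrm{const}:=\bigwedge_{p\in\Phi}(p\sqcup\neg p).$$

Let $\mathrm{size}_0:=\bot$, and let $\mathrm{size}_k$ be the strict disjunction of $k$ copies of ${\sim}\bot\wedge\mathrm{const}$. This formula defines $|T|=k$. Thus any set of cardinalities below $M$ can be *listed* by an existential formula of length $O(M^2n)$.

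For $0\le a<m$, let $\mathrm{mod}^B_{m,a}$ be the strict disjunction of $\mathrm{size}_a$ and $\lceil B/m\rceil$ copies of $\mathrm{size}_m\sqcup\bot$. It has length $O((B+m)n)$. It implies $|T|\equiv a\pmod m$, and the converse holds when $|T|\le B$.

**Definition 2.2.** A *cube* is the set of all strings in $\Omega$ with a given prefix. Its two *halves* extend the prefix by one bit. For $\rho\ge2$, a *$\rho$-core* of a team $X$ is a minimal cube containing at least $\rho$ elements of $X$.

Two cubes are nested or disjoint, and every interval of $\Omega$ is a disjoint union of at most $2n$ cubes. This gives the following facts.

**Lemma 2.3.** *The $\rho$-cores of $X$ are pairwise disjoint, and each contains fewer than $2\rho$ elements of $X$. Every cube with at least $\rho$ elements of $X$ contains a $\rho$-core. An interval containing no $\rho$-core has fewer than $2n\rho$ elements of $X$.*

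## 3. An exponential lower bound for one negation

We first state the bound and then prove it from two lemmas.

**Theorem 3.1.** *Let $t\ge1$, $t\in C$ and $t-1\notin C$. Put $J=\min(t,2^n-t)$. Then $L_0(C)\ge t$, and $s=L_1(C)$ satisfies*
$$J=O\big(ns(s+n)\big).$$
*In particular, if $J=\Omega(2^n)$, then $L_1(C)=\Omega(2^{n/2}/\sqrt n)$.*

Each property listed before Table 1 has such a $t$ between $2^{n-2}$ and $3\cdot2^{n-2}$. The bound on $L_0$ is the density bound of [LV19, Lemma 3.9].

The first lemma refines the dimension estimate of [LV19, Lemma 3.13]. It also bounds the lower ends of the intervals, and it covers strict splitting directly.

**Lemma 3.2.** *Let $\psi$ be existential with $w$ occurrences of literals. There is a family $\mathcal U$ of at most $2^{w-1}$ teams with the following property. For every $X\models\psi$ there are $S\subseteq X\subseteq U$ with $|S|\le w$ and $U\in\mathcal U$, such that every $Y$ with $S\subseteq Y\subseteq U$ satisfies $\psi$.*

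*Proof.* We use induction on $\psi$. For a literal without $\sim$, take $S=\emptyset$ and its largest model as $U$. For a satisfiable literal with $\sim$, take $U=\Omega$ and let $S$ consist of one witness. The literal ${\sim}\top$ has no models.

For $\sqcup$, take the union of the two families. For $\wedge$, take $S_1\cup S_2$ and $U_1\cap U_2$.

For a splitting disjunction, apply the hypothesis to the two parts of $X$, and take $S=S_1\cup S_2$ and $U=U_1\cup U_2$. To split a team $Y$ between $S$ and $U$, put $S_i$ in part $i$, and put each element of $Y\setminus S$ in exactly one part $i$ for which it belongs to $U_i$. This split is strict if the split of $X$ was.

The sizes of the families are at most added or multiplied, so the bound $2^{w-1}$ is preserved. ∎

**Lemma 3.3.** *Let $\varphi$ have length $s$ and at most one negation. Suppose that $|T|>s$, that $T\models\varphi$, and that $T-x\not\models\varphi$ for all $x\in T$. Then $\varphi$ has a negation ${\sim}\psi$, and there are $S,X\subseteq T$ such that*

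- *$|S|\le s$ and $X\not\models\psi$;*
- *$x\in X$ and $X-x\models\psi$ for all $x\in T\setminus S$.*

*Proof.* Unfold $T\models\varphi$ from the root, choosing a true disjunct at each $\sqcup$ and a witnessing split at each splitting disjunction. Stop at literals and at the negation. This assigns a team to every visited subformula. Let $S$ contain one witness for each visited literal that begins with $\sim$.

Take $x\in T\setminus S$ and delete it from all these teams. The splits remain splits, strict ones remain strict, and all visited literals remain true. Since $T-x\not\models\varphi$, a negation ${\sim}\psi$ must have been visited, and its team $X$ satisfies $X-x\models\psi$. As $X\not\models\psi$, we have $x\in X$. ∎

A satisfying assignment of a CNF is *$j$-isolated* if at least $j$ of its Hamming neighbours falsify the CNF. We use the following consequence of the satisfiability coding lemma.

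**Lemma 3.4 ([PPZ99]).** *A CNF in $v$ variables with clauses of width at most $k$ has at most $2^{v-j/k}$ satisfying assignments that are $j$-isolated.*

*Proof of Theorem 3.1.* Lemma 3.3, applied to a team of size $t$, gives $L_0(C)\ge t$.

Let $\varphi$ define $|T|\in C$ with at most one negation and length $s$. We may assume $J>s$, so by Lemma 3.3 it has a negation ${\sim}\psi$. Let $\mathcal U$ be the family of Lemma 3.2 for $\psi$. Since $t+J\le 2^n$, we can fix disjoint $W,T_0\subseteq\Omega$ with $|W|=2J$ and $|T_0|=t-J$. Put $w=3(2s+n+3)$.

Call $A\subseteq W$ *typical* if, for all $U\in\mathcal U$,
$$|A\setminus U|\le s+1\quad\text{implies}\quad |W\setminus U|\le w.$$
For uniformly random $A\subseteq W$, the expectation of $2^{-|A\setminus U|}$ is $(3/4)^{|W\setminus U|}$. By Markov's inequality and a union bound, $A$ is atypical with probability at most
$$2^s\cdot 2^{s+1}(3/4)^w\le 2^{-n-2}.$$
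It has size $J$ with probability at least $1/(2J+1)\ge2^{-n-1}$. So there are at least $2^{2J-n-2}$ typical sets of size $J$.

For each of them, apply Lemma 3.3 to $T=T_0\cup A$, obtaining $S$ and $X$. The set $D=T\setminus X$ has at most $s$ elements, so there are at most $2^{(n+1)s}$ possibilities for it. Fix a value of $D$ shared by at least
$$2^{2J-n-2-(n+1)s}\tag{1}$$
sets $A$. For these sets, $X=X_0\cup B$ with the same $X_0=T_0\setminus D$ and with pairwise distinct $B=A\setminus D$.

Regard subsets of $W$ as assignments to $2J$ Boolean variables. Let $\Gamma$ be the conjunction of all clauses of width at most $s+w$ that hold for every $B'\subseteq W$ with $X_0\cup B'\not\models\psi$. Each of our sets $B$ satisfies $\Gamma$. We show that it is $(J-s)$-isolated.

Let $x\in A\setminus S$. Then $x\in B$ and $X-x\models\psi$. Take $S'\subseteq X-x\subseteq U$ from Lemma 3.2. We have $A\setminus U\subseteq D\cup\{x\}$, so $|W\setminus U|\le w$ by typicality. Every $B'\subseteq W$ with $S'\cap W\subseteq B'\subseteq U$ satisfies $X_0\cup B'\models\psi$. Hence $\Gamma$ contains the clause

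> some element of $S'\cap W$ is absent, or some element of $W\setminus U$ is present.

The set $B-x$ falsifies this clause, as required.

Comparing (1) with Lemma 3.4 gives
$$\frac{J-s}{s+w}\le (n+1)s+n+2 .$$
Since $w=O(s+n)$, the theorem follows. ∎

## 4. Upper bounds for cardinality properties

**Theorem 4.1.** *Suppose that a Boolean circuit of size $q$ decides $C\subseteq\{0,\dots,2^n\}$ on binary numerals. Then*
$$L_0(C)\le 2^n\,\mathrm{poly}(n,q),\qquad L_1(C)\le2^{n/2}\,\mathrm{poly}(n,q),\qquad L_2(C)\le\mathrm{poly}(n,q).$$
*The formulas contain no lax splitting and no nested negations.*

We develop two tools in Sections 4.1 and 4.2, and prove the theorem in Sections 4.3 and 4.4. All formulas constructed below are free of lax splitting.

### 4.1. Existential tests

We first show that an existential formula can guess a string and compare every element of a large team with it. We need a standard form of universal hashing [CW79].

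**Lemma 4.2.** *For every $g\ge 1$ there is a list of $\mathrm{poly}(n,2^g)$ maps $h\colon\Omega\to\{0,1\}^g$, each output bit given by a classical formula of length $O(n^2)$, with the following properties.*

1. *Every team with at least $2^{2g+1}$ elements is mapped onto $\{0,1\}^g$ by some $h$.*
2. *Every team with at most $2^{g/2}$ elements is mapped injectively by some $h$.*

*Proof.* Put $G=2^g$. A random affine map over $\mathbb F_2$ has pairwise independent uniform values. On a team of size $2G^2$, it misses a given value with probability at most $1/(2G)$, by Chebyshev's inequality. So it is onto with probability at least $1/2$. On a team of size at most $\sqrt G$, it is injective with probability at least $1/2$.

There are at most $2^{2(n+1)G^2}$ teams of these sizes, so $2(n+1)G^2+1$ independent maps work for all of them with positive probability. Each output bit is a parity or its negation, and thus has a formula of length $O(n^2)$. ∎

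**Definition 4.3.** A *test* consists of a circuit $V(\sigma)$ and a classical formula $\theta(\sigma,x)$. Here $x$ ranges over $\Omega$, and $\sigma$ is a bit string of fixed length that begins with assignments $y_1,\dots,y_k$. A team $X$ *passes* if there is a $\sigma$ such that
$$V(\sigma)=1,\qquad y_1,\dots,y_k\in X,\qquad \theta(\sigma,x)\text{ for all }x\in X.$$
A *counting test* has a further classical formula $\eta(\sigma,x)$ and numbers $a<m$. It also requires, for the same $\sigma$, that the number of $x\in X$ satisfying $\eta(\sigma,x)$ be congruent to $a$ modulo $m$. It has *bound* $B\ge1$ if $\eta(\sigma,\cdot)$ never has more than $B$ solutions in $\Omega$. The *size* of a test is the total size of $\sigma,V,\theta,\eta$.

**Lemma 4.4.** *For a test of size $z$ there are a threshold $M=\mathrm{poly}(n,z)$ and an existential formula of length $\mathrm{poly}(n,z)$ such that:*

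1. *every team satisfying the formula passes the test;*
2. *every passing team with at least $M$ elements satisfies the formula.*

*The same holds for counting tests, with length $B\cdot\mathrm{poly}(n,z,m)$.*

*Proof.* Our formula will hold only in nonempty teams. We may therefore remove $V$, by appending its gate values to $\sigma$ and adding to $\theta$ that these values are correct and accepting. Pad $\sigma$ so that its length $\ell$ is a power of two.

Let $K$ be a power of two, fixed below. Take $h$ from Lemma 4.2 with $2^g=4\ell K$, and let $M=2^{2g+1}$. Read the first $\log_2(4\ell)$ bits of $h(x)$ as a triple $(b,i,v)$, with $b,v\in\{0,1\}$ and $1\le i\le\ell$. This partitions $\Omega$ into *cells* $Z(b,i,v)$, which we identify with their classical definitions. If $h$ maps $X$ onto its range, then each cell contains at least $K$ elements of $X$.

*Storing $\sigma$.* For $\varepsilon,b\in\{0,1\}$ put
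$$R_{\varepsilon,b}(\sigma)=\bigcup_i Z(b,i,\sigma_i\oplus\varepsilon).$$
These four sets partition $\Omega$. Define
$$\mathrm{rich}:=\bigwedge_{b,i,v}\mathsf E Z(b,i,v),\qquad \mathrm{shape}:=\bigwedge_i\ \bigsqcup_{v}\ \big(\neg Z(0,i,v)\wedge\neg Z(1,i,v)\big).$$
Suppose $X\models\mathrm{rich}$ and that $X$ is split into $X_0,X_1$, both satisfying $\mathrm{shape}$. For each $i$, each part avoids one value $v$. They cannot avoid the same value, because $X$ meets every cell. Hence there is a unique $\sigma$ with
$$X_\varepsilon=X\cap\big(R_{\varepsilon,0}(\sigma)\cup R_{\varepsilon,1}(\sigma)\big)\qquad(\varepsilon=0,1).\tag{2}$$
Conversely, for every $\sigma$ the teams in (2) satisfy $\mathrm{shape}$.

*Reading $\sigma$.* Fix $\varepsilon$ and $b$. Call the elements in cells with first index $b$ *data*, and the others *memory*. Let the classical formula $\beta$ define the memory. For classical $\alpha(\sigma,x)$, obtain $\alpha^*$ by these replacements:

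- a constant or a literal $l$ in the variables of $x$ becomes $\beta\mathbin{\dot\vee}l$;
- a literal stating $\sigma_i=v$ becomes $\beta\sqcup\mathsf EZ(1-b,i,v\oplus\varepsilon)$;
- $\wedge$ is kept, and $\vee$ becomes $\dot\vee$.

For $Y\subseteq X_\varepsilon$, induction on $\alpha$ gives two facts.

(a) If $Y\models\alpha^*$, then all data in $Y$ satisfy $\alpha(\sigma,\cdot)$.

(b) The converse holds if $Y$ has at least as many elements in each cell $Z(1-b,i,\sigma_i\oplus\varepsilon)$ as $\alpha$ has literals.

For (a), note that $Y$ can meet $Z(1-b,i,v\oplus\varepsilon)$ only if $\sigma_i=v$. For (b), at a disjunction send each data element to a disjunct that it satisfies, and divide each memory cell according to the numbers of literals in the disjuncts.

*The formula.* For $j\le k$, let $\theta_j(\sigma,x)$ say that $x=y_j$ or $y_j\notin R_{\varepsilon,b}(\sigma)$. This classical formula has polynomial length. Its length can be bounded independently of $K$, since it uses only the first $\log_2(4\ell)$ bits of $h$. So we can fix a polynomial $K$ that is at least twice the number of literals in each of $\theta,\theta_j,\eta$. Put
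$$\Theta_{\varepsilon,b}:=\theta^*\wedge\bigwedge_{j\le k}\Big(\top\mathbin{\dot\vee}(\mathsf E\neg\beta\wedge\theta_j^*)\Big).$$
By (a), if $X_\varepsilon\models\Theta_{\varepsilon,b}$, then all elements of $X\cap R_{\varepsilon,b}(\sigma)$ satisfy $\theta$, and every $y_j\in R_{\varepsilon,b}(\sigma)$ belongs to $X$. By (b), the converse holds if $X$ has at least $K$ elements in each cell. The required formula is therefore
$$\bigsqcup_h\Big(\mathrm{rich}\wedge\big[(\mathrm{shape}\wedge\Theta_{0,0}\wedge\Theta_{0,1})\mathbin{\dot\vee}(\mathrm{shape}\wedge\Theta_{1,0}\wedge\Theta_{1,1})\big]\Big).$$

For a counting test, let the outer disjunction also range over four residues $a_{\varepsilon,b}$ whose sum is $a$ modulo $m$. Add to $\Theta_{\varepsilon,b}$ the conjunct
$$(\neg\eta)^*\mathbin{\dot\vee}\Big(\eta^*\wedge\big(\beta\mathbin{\dot\vee}(\neg\beta\wedge\mathrm{mod}^B_{m,a_{\varepsilon,b}})\big)\Big).$$
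By (a), the team reaching $\mathrm{mod}^B_{m,a_{\varepsilon,b}}$ consists of exactly the elements of $X\cap R_{\varepsilon,b}(\sigma)$ that satisfy $\eta$. By (b), such a split exists when the residue is correct and each cell has at least $K$ elements. ∎

We mostly use tests in the following way. The string $\sigma$ names one or two intervals, and $\theta$ says that any $x$ in these intervals is among $y_1,\dots,y_k$. Then $V$ knows exactly which elements of $X$ lie in the intervals. We call such intervals *windows*. Any windows with at most $k$ elements in total can be inspected in this way, provided $X\neq\emptyset$.

### 4.2. Labels

Next we construct a labelling of small teams that can be controlled by the choice of a split. The construction uses random polynomials, whose values have limited independence [Jof74].

Consider colourings $\chi\colon\{0,1\}^e\to\{0,1\}^f$ with $f\le e$. A *demand* consists of a vector of $d$ colours and a list of $d$-tuples of strings, where no string occurs twice in the list. A colouring *meets* the demand if it maps some listed tuple to the vector.

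**Lemma 4.5.** *Given fewer than $2^u$ demands, each listing at least $2u\,2^{fd}$ tuples, some colouring with circuit size $\mathrm{poly}(e,d,u)$ meets them all.*

*Proof.* Let $\chi$ output the first $f$ bits of a random polynomial of degree less than $2du$ over $\mathbb F_{2^e}$. Its values at any $2du$ points are independent and uniform.

From a demand, form $u$ disjoint groups of $2\cdot2^{fd}$ tuples. Let $N_j$ count the tuples in group $j$ that get the required colours. Then $N_j$ has mean $2$ and variance at most $2$. The nonnegative quantity
$$\prod_{j\le u}\frac{(N_j-2)^2}{4}$$
equals $1$ if the demand is not met. Every term of its expansion depends on at most $2du$ values of $\chi$. Its expectation is therefore the same as under full independence, which is at most $2^{-u}$. A union bound finishes the proof. ∎

To *orient* a collection of disjoint pairs is to put one element of each pair in a set $A_1$ and the other in a set $A_2$.

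**Lemma 4.6.** *There are $c=O(n)$, with $c\ge2$, and a map $\lambda$ from teams of size at most $16c$ to $\{0,\dots,2^{n+1}-1\}$, with circuit size $\mathrm{poly}(n)$, such that the following holds. Take any $c$ disjoint pairs of assignments, any teams $B_1,B_2$ of size at most $15c$ that avoid these pairs, and any labels $l_1,l_2$. Then some orientation satisfies*
$$\lambda(B_1\cup A_1)=l_1\quad\text{and}\quad\lambda(B_2\cup A_2)=l_2 .$$

*Proof.* Encode the teams as sorted lists of $e=O(cn)$ bits, and take $d=2$ and $f=n+1$. Each choice of the pairs, $B_1,B_2,l_1,l_2$ gives one demand, so we can take $u=O(cn)$.

List the tuples $(B_1\cup A_1,B_2\cup A_2)$ for the $2^{c-1}$ orientations that agree with a fixed orientation of the first pair. All teams in this list are distinct. If $c$ is a sufficiently large constant multiple of $n$, then $2^{c-1}\ge2u\,2^{2n+2}$, and Lemma 4.5 applies. ∎

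We fix $c$ and $\lambda$ from now on. Taking $B_1=B_2=\emptyset$ shows that any $2c$ assignments include $c$ assignments with any prescribed label.

### 4.3. No negation and one negation

Let $\mathcal P$ consist of the first $n+2$ primes. They are polynomially bounded, and their product is at least $2^{n+2}$. In each construction below, $M$ is a polynomial that is at least $8c$ and at least the thresholds of all tests used.

**Lemma 4.7.** *For every $B\ge1$ there is an existential formula $\zeta_B$ of length $B\cdot\mathrm{poly}(n,q)$ that implies $|T|\in C$ and holds whenever $|T|\in C$ and $|T|\le B$.*

*Proof.* For $m\in\mathcal P$ and $a<m$, let $\tau_{m,a}$ be the formula of Lemma 4.4 for this test: the $c$ least elements of the team have a label $l$ with $l\equiv a\pmod m$ and $l+c\in C$. One window suffices. Let $\zeta_B$ list the cardinalities in $C$ below $M+c$, with the further Boolean disjunct
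$$\mathrm{size}_c\mathbin{\dot\vee}\bigwedge_{m\in\mathcal P}\ \bigsqcup_{a<m}\big(\tau_{m,a}\wedge\mathrm{mod}^B_{m,a}\big).$$
If this disjunct holds and $X$ is the right part of the split, then $l\equiv|X|$ modulo every prime in $\mathcal P$. Thus $l=|X|$ and $|T|=l+c\in C$.

Conversely, let $|T|\in C$ and $M+c\le|T|\le B$. Delete $c$ of the $2c$ least elements so that the other $c$ have label $|T|-c$. This gives the required split. ∎

Taking $B=2^n$ proves the bound on $L_0$.

**Lemma 4.8.** *$L_1(C)\le2^{n/2}\,\mathrm{poly}(n,q)$.*

*Proof.* Put $H=2^{\lceil n/2\rceil}$ and $r=3cH$. Call the cubes with prefix length $\lceil n/2\rceil$ *blocks*. There are $H$ blocks, each with at most $H$ points. A block is *occupied* if it meets the team $X$ under consideration.

Call $X$ *good* if $|X|+r\in C$ and every occupied block has at least $c$ elements of $X$, the $c$ least of which are labelled with the number of elements of $X$ up to the end of that block. We call this label the label of the block. A nonempty $X$ fails to be good if and only if one of the following occurs.

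1. An occupied block has fewer than $c$ elements.
2. An occupied block $Q$ has label $l$, the preceding occupied block has label $l'$ (or there is none and $l'=0$), and $l-l'\ne|X\cap Q|$.
3. The last occupied block has a label $l$ with $l+r\notin C$.

Conditions 1 and 3 are tests with at most two windows of $O(c)$ elements. In condition 2, two such windows show both labels and the empty blocks between them. The inequality holds if and only if, for some $m\in\mathcal P$ and $a<m$, we have $|X\cap Q|\equiv a$ and $l-l'\not\equiv a\pmod m$. So condition 2 is a disjunction of polynomially many counting tests with bound $H$.

Let $\psi$ be the Boolean disjunction of the formulas for all these tests and a formula listing the cardinalities below $M$. Then ${\sim}\psi$ holds in exactly the good teams with at least $M$ elements. We claim that
$$\zeta_{r+M}\sqcup(\mathrm{size}_r\mathbin{\dot\vee}{\sim}\psi)$$
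defines $|T|\in C$. It implies $|T|\in C$ and has the stated length.

For the converse, we may assume $|T|\in C$ and $|T|\ge r+M$. Call a block $Q$ *usable* if $|T\cap Q|\ge3c$. We choose numbers $n_Q$ with sum $|T|-r$, where each $n_Q$ is zero or, for a usable block, between $c$ and $|T\cap Q|-c$.

Such a choice exists. With nonzero values on exactly the first $i$ usable blocks, the possible sums fill an integer interval that starts at $ic$ and ends at or after $2ic\ge(i+1)c$. These intervals cover all integers from $c$ to the largest possible sum, which is at least $|T|-3cH=|T|-r$.

In each block with $n_Q>0$, keep $c$ of its $2c$ least elements, chosen to have the required label, and $n_Q-c$ of its later elements. The resulting team is good and has $|T|-r\ge M$ elements. ∎

### 4.4. Two negations

The last construction deletes a few elements in every block and counts the deletions existentially. To reach polynomial length, we instead divide the team into two parts that both record their size.

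Call $X$ *numbered* if, for every $8c$-core $Q$ of $X$, the label $\lambda(X\cap Q)$ equals the number of elements of $X$ that precede $Q$.

**Lemma 4.9.** *Let $|T|\ge24$, let $z_1,\dots,z_4\in T$ be distinct, and let $t_1$ be an integer with $|T|/3\le t_1\le2|T|/3$. Then $T$ has a partition into numbered teams $T_1,T_2$ with $|T_1|=t_1$, $z_1,z_3\in T_1$ and $z_2,z_4\in T_2$.*

*Proof.* Call the $4c$-cores of $T$ *sites*. In each site reserve $c$ disjoint pairs of elements of $T$ other than the $z_i$. Each reserved pair will contribute one element to each part. There are at most $|T|/(4c)$ sites, so this accounts for at most $|T|/4$ elements of each part. Since $|T|/4+2\le|T|/3$, we can distribute the unreserved elements so that the $z_i$ are placed as required and $|T_1|=t_1$. It remains to orient the pairs.

A cube contained in a site has fewer than $8c$ elements of $T$. Every other cube contains or avoids each site, so its number of elements of $T_i$ does not depend on the orientations. Hence neither the $8c$-cores of $T_i$ nor the numbers of elements preceding them depend on the orientations. Moreover, every such core contains a site, by Lemma 2.3.

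Start with arbitrary orientations and visit each site once. The current site lies in at most one $8c$-core $Q_1$ of $T_1$ and at most one $8c$-core $Q_2$ of $T_2$. Let $B_i$ be $T_i\cap Q_i$ without the reserved elements of this site, or $B_i=\emptyset$ if $Q_i$ does not exist. Then $|B_i|<15c$. By Lemma 4.6, we can reorient this site so that both cores have their correct labels.

A core has its correct label after the last visit to a site inside it, and later visits do not change its contents. So both parts end up numbered. ∎

For a general set $C$, the two parts must also agree on how the total is divided. We make $|T_1|$ a power of two and force both parts to display its exponent.

Let $\chi$ colour pairs $x<y$ of assignments with natural numbers. A team $X$ *announces* $j\neq0$ if its two least elements have colour $j$ and the smallest cube containing them has no other element of $X$.

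A team $X$ is *prepared for* $j\neq0$ if its four least elements $z_1<z_2<z_3<z_4$ satisfy the following conditions.

- Some cube contains $z_1,z_2$ in its left half, $z_3,z_4$ in its right half, and no other element of $X$.
- The pairs $(z_1,z_3)$ and $(z_2,z_4)$ have colour $j$, and the other four pairs have colour $0$.

**Lemma 4.10.** *There are $r=\mathrm{poly}(n)$ and a colouring $\chi$, with $O(n)$ colours and circuit size $\mathrm{poly}(n)$, such that:*

1. *for $1\le j\le n$, every team with at least $r+4$ elements can be prepared for $j$ by deleting exactly $r$ elements;*
2. *if a team prepared for $j$ is partitioned into two teams that both announce a number, then both announce $j$.*

*Proof.* Part 2 holds for every colouring. One of the two teams contains at least two of the $z_i$. Its two least elements have nonzero colour, so they are $z_1,z_3$ or $z_2,z_4$. The smallest cube containing either pair contains all four $z_i$. Hence this team contains no further $z_i$, and the other team begins with the remaining pair.

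For part 1, let $f=\lceil\log_2(n+1)\rceil$, and take a prime $P=\mathrm{poly}(n)$ with $P\ge10n\,2^{6f}$. Divide any $4P$ assignments into four consecutive groups, each indexed by $\mathbb F_P$. Consider the $P^2$ quadruples that have indices
$$a,\quad a+b,\quad a+2b,\quad a+3b\qquad(a,b\in\mathbb F_P)$$
in the respective groups. Two of them share at most one element, so they share no pair.

For each set of $4P$ assignments and each $j\le n$, demand that one of these quadruples have the six colours required above. There are at most $n2^{4Pn}<2^{5Pn}$ demands. Lemma 4.5, with $e=2n$, $d=6$ and $u=5Pn$, gives a colouring $\chi$ that meets them all.

Put $\rho=2Pn+2$ and $r=2(n+1)\rho$. Given a team with at least $r+4$ elements, consider its first $\rho$-core. This core contains a cube $Q$ with at least $2P$ elements of the team in each half. Otherwise, repeatedly passing to the fuller half would show that the core has at most $2Pn+1$ elements.

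Take $2P$ elements from each half of $Q$, and choose a correctly coloured quadruple among them. Delete all other elements up to the end of $Q$. By Lemma 2.3, this deletes at most $r$ elements. Then delete further elements after $Q$ until the total is exactly $r$. ∎

*Proof of the bound on $L_2$.* Take $r$ and $\chi$ from Lemma 4.10, and define two properties of a team $X$:

- $G_1$: $X$ is numbered, announces some $j$, and $|X|=2^j$.
- $G_2$: $X$ is numbered, announces some $j$, and $|X|+2^j+r\in C$.

A team with at least $8c$ elements fails $G_i$ if and only if one of the following errors occurs. Here "core" means $8c$-core.

1. The first core has an incorrect label.
2. For two consecutive cores $Q,Q'$, the difference $\lambda(X\cap Q')-\lambda(X\cap Q)$ is not the number of elements from the start of $Q$ to just before $Q'$.
3. The team announces nothing.
4. It announces $j$, and the arithmetic condition of $G_i$ fails when $|X|$ is replaced by the label of the last core plus the number of elements from the start of that core onwards.

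Indeed, the absence of errors 1 and 2 means that $X$ is numbered, and then the number computed in item 4 is $|X|$.

Each error is visible in at most two windows, which by Lemma 2.3 need only $O(nc)$ elements. A circuit can recognise the cores inside a window by counting elements in cubes and their halves. The announcement is determined by the three least elements. So each error is a test of size $\mathrm{poly}(n,q)$.

Let $\psi_i$ be the Boolean disjunction of the formulas for these tests and a formula listing the cardinalities below $M$. Then ${\sim}\psi_i$ holds in exactly the teams with at least $M$ elements that have $G_i$. Being prepared for some $j$ is also a test, with a single window. Let $\pi$ be its formula.

Finally, let $\delta$ list the cardinalities in $C$ below $r+3M$, and put
$$\varphi:=\delta\ \sqcup\ \Big(\mathrm{size}_r\mathbin{\dot\vee}\big(\pi\wedge({\sim}\psi_1\mathbin{\dot\vee}{\sim}\psi_2)\big)\Big).$$
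This formula has polynomial length and two negations, neither inside the other.

Suppose the second disjunct holds in $T$. Then $T$ consists of $r$ elements and a prepared team, which is partitioned into $T_1,T_2$ with properties $G_1,G_2$. By Lemma 4.10, both parts announce the same $j$. Therefore
$$|T|=r+2^j+|T_2|\in C.$$

Conversely, suppose $|T|\in C$ and $t=|T|-r\ge3M$. Choose $j$ with $t/3\le2^j\le2t/3$, so that $1\le j\le n$. Prepare $T$ for $j$ by deleting $r$ elements. Apply Lemma 4.9 to the remaining team, with its four least elements and $t_1=2^j$. Both parts are numbered, announce $j$, and have at least $M$ elements. They satisfy ${\sim}\psi_1$ and ${\sim}\psi_2$, so $T\models\varphi$. This completes the proof of Theorem 4.1. ∎

### 4.5. Negated atoms with strict splitting

The polynomial existential formulas of [LV19, Theorem 4.1] for three negated atoms pass a pivot to several parts of a lax split. Lemma 4.4 makes this unnecessary.

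**Theorem 4.11.** *The negations of the inclusion, conditional independence and anonymity atoms, with tuples of classical formulas as arguments, are equivalent over all domains to formulas of polynomial length built from literals with $\wedge$, $\sqcup$ and $\dot\vee$.*

*Proof.* Let $\Phi$ contain the variables of the atom. The three negated atoms say, respectively,
$$\begin{aligned}
&\exists y\in T\ \forall x\in T:&& x(\vec\beta)\ne y(\vec\alpha),\\
&\exists y,y'\in T\ \forall x\in T:&& y(\vec\gamma)=y'(\vec\gamma)\text{ and }\big(x(\vec\alpha\vec\gamma)\ne y(\vec\alpha\vec\gamma)\text{ or }x(\vec\beta)\ne y'(\vec\beta)\big),\\
&\exists y\in T\ \forall x\in T:&& x(\vec\alpha)\ne y(\vec\alpha)\text{ or }x(\vec\beta)=y(\vec\beta).
\end{aligned}$$
Each is a test without counting. For such tests, the proof of Lemma 4.4 applies unchanged to teams over larger domains, with passing and the threshold $M$ referring to the projection onto $\Phi$. It remains to give a further Boolean disjunct that is sound on all teams and complete when this projection has fewer than $M$ elements.

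Use Lemma 4.2 with the least $g$ such that $2^g\ge M^2$. For each $h$, require
$$\bigwedge_{v}\Big((h\ne v)\mathbin{\dot\vee}\big((h=v)\wedge\mathrm{const}\big)\Big).$$
This says that $h$ is injective on the projection. Under this condition, the at most three quantifiers can range over the values $v$ instead. The formulas $\mathsf E(h=v)$ and $h\neq v$ say whether $v$ is present or absent. The formulas $\mathsf E((h=v)\wedge p)$ and $\mathsf E((h=v)\wedge\neg p)$ read the bits of the corresponding assignment.

Expanding the quantifiers and the matrix with $\wedge$ and $\sqcup$ gives a formula of polynomial length. Take the Boolean disjunction over all $h$. ∎

## 5. Conclusion

The exponential lower bounds for parity and majority survive one negation, with the exponent halved, and fail with two. Given strict splitting and Boolean disjunction, two unnested negations define in polynomial length every cardinality property that has polynomial-size circuits.

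Three questions remain. First, our upper bounds for cardinalities rely on strict splitting to count deleted elements exactly, and we do not know whether a constant number of negations suffices for parity with lax splitting alone. Second, the formulas are non-uniform, and explicit hash lists and colourings would make them efficiently computable. Third, it is open whether each further negation gives an exponential saving for some other team property.
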